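# Universal critical values for likelihood ratio scans in one-parameter exponential families, with application to local model selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider one-sided likelihood ratio tests of a given parameter value on any finite collection of intervals, or of boxes in a fixed dimension, with any critical values $z_I\ge1$. The observations are i.i.d. from a regular one-parameter exponential family. We determine, up to a constant factor, the largest probability of a false rejection over all such families and all parameter values. At levels up to $1/2$ it is asymptotically equal to the same probability in the uniform model, uniformly over the collections, as the smallest critical value grows. At these levels Gaussian critical values become valid for every family after adding $\frac12\log z_I+C$, and the term $\frac12\log z_I$ is of the right size for every collection. No minimal window length and no compactness of the parameter set are needed. For local model selection, where the parameter is unknown, we give explicit critical values that are valid for all these families. For geometrically growing windows and small levels, the resulting common critical value $z$ is optimal up to $\log\log z+O(1)$.

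**AMS subject classifications:** Primary 62F03, 60E15; secondary 62M10, 60G70.

**Keywords and phrases:** Critical values, Exponential family, Least favourable model, Local model selection, Pivotality, Propagation, Scan statistic.

## Introduction

Locally adaptive procedures for time series compare estimates on many windows, and their behaviour is governed by critical values. Elagin (2008) treats three such procedures for an arbitrary one-parameter exponential family. The starting point is the bound $\mathbf P\{L_I>z\}\le2e^{-z}$ for the fitted likelihood on one window (Polzehl and Spokoiny, 2006). It involves neither the family nor the true parameter $\theta^*$.

For several windows, Elagin simulates the critical values model by model. They are proved to be free of $\theta^*$ in the Gaussian and volatility models, and their dependence on $\theta^*$ is found numerically to be weak in the Bernoulli and Poisson models. This leaves open which critical values are valid for all exponential families at once.

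Two kinds of partial answers are known. The first consists of upper bounds that do not depend on the family. For nested windows they come from peeling (Garivier, 2013; Shin et al., 2021). For scans they come from a union bound over a sparse set of intervals (Rivera and Walther, 2013; Walther and Perry, 2022). These bounds do not identify the worst case.

The second kind is Gaussian approximation for a fixed family, which leads to multiscale statistics of the type of Dümbgen and Spokoiny (2001). Here small windows are excluded. Frick et al. (2014) require intervals much longer than $\log^3n$, and König et al. (2020) require regions much larger than $\log^{12}n$.

This paper treats arbitrary finite collections of boxes in $\mathbb Z^d$ with arbitrary critical values $z_I\ge z_0\ge1$. Let $\pi^*$ be the supremum, over regular families and parameter values, of the one-sided probability of a false rejection.

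(a) Let $\pi_U$ be the corresponding probability for the uniform distributions on $(0,\theta)$. If $\pi_U\le1/2$, then
$$\pi_U\le\pi^*\le\Big(1+\frac{C_d}{\log(1+z_0)}\Big)\pi_U .$$
This is the main result, Theorem 3. A single simulation in a pivotal, non-regular model therefore gives asymptotically exact universal critical values.

(b) Both $\pi^*$ and its Gaussian counterpart are given by explicit sums, up to factors depending only on $d$. The two differ by a shift of $\frac12\log z_I$ in the critical values (Theorem 2 and Corollary 1).

(c) Local model selection replaces $\theta^*$ by estimates. Under homogeneity its false alarm probability is at most $6\sum_l(1+\log(1+z_l))e^{-z_l}$ in every regular family. For geometrically growing windows this is sharp up to the logarithm and a constant (Theorem 4).

The proof of (a) rests on a dichotomy. After an exponential change of measure, the sum over a window is either spread out or concentrated. If it is spread out, the Chernoff bound is far from sharp and the family cannot be the worst one. If it is concentrated, the observations near the boundary of the window act as independent deletions, as they do in the uniform model.

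Section 1 introduces the model. Section 2 studies groups of nearly coinciding boxes, and Section 3 proves the main results. Section 4 deals with local model selection and Section 5 with applications. Auxiliary lemmas are collected in the Appendix.

## 1. Model and set-up

### 1.1. Exponential family and fitted likelihood

Let $Y_t$, $t\in\mathbb Z^d$, be i.i.d. from $P_{\theta^*}$. The case $d=1$ is that of a time series. The family has densities
$$p(y,\theta)=p(y)e^{y\upsilon(\theta)-B(\theta)},\qquad\theta\in\Theta,$$
where $\theta$ is the mean. Throughout, the family is *regular*: it is non-degenerate and full, and its canonical parameter set is open. Then $\Theta$ is the interior of the convex hull of the support.

The Kullback–Leibler divergence $\mathcal K(y,\theta)$ is extended to $y\in\partial\Theta$ by continuity. Whenever it is finite,
$$\log\frac{p(y,\theta')}{p(y,\theta)}=\mathcal K(y,\theta)-\mathcal K(y,\theta')=\mathcal K(\theta',\theta)+\big(\upsilon(\theta')-\upsilon(\theta)\big)(y-\theta').\tag{1}$$

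A *box* $I$ is a product of $d$ nonempty integer intervals. Let $N_I$ be its cardinality and $\tilde\theta_I$ the average of the observations in it. The fitted likelihood and its one-sided version are
$$L_I(\theta)=N_I\mathcal K(\tilde\theta_I,\theta),\qquad L_I^+=L_I(\theta^*)\,\mathbf 1\{\tilde\theta_I>\theta^*\}.$$
The Chernoff bound reads
$$\mathbf P\{L_I^+>z\}\le e^{-z},\qquad z\ge0.\tag{2}$$

The letter $C$ denotes positive constants that depend only on $d$, unless stated otherwise. We write $a\asymp b$ if $a/C\le b\le Ca$.

### 1.2. Designs and two reference models

A *design* is a finite collection of boxes with critical values $z=(z_I)$, where all $z_I\ge1$. Its worst-case level is
$$\pi^*(z)=\sup\mathbf P\{L_I^+>z_I\text{ for some }I\}.$$
The supremum is over all regular families and all $\theta^*$. Changing the sign of the observations shows that the two-sided worst-case level lies between $\pi^*$ and $2\pi^*$. We write $\pi_G(z)$ for the one-sided probability in the Gaussian shift model.

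If $Y_t$ is uniform on $(0,\theta^*)$, the variables $E_t=\log(\theta^*/Y_t)$ are standard exponential, and the fitted log-likelihood on $I$ is $N_I\min_{t\in I}E_t$. Accordingly we put
$$\pi_U(z)=\mathbf P\Big\{N_I\min_{t\in I}E_t>z_I\text{ for some }I\Big\}.$$
For instance, take all intervals of length $N$ in a time range, with a common value $z$. Then $\pi_U$ is the probability of a run of $N$ successes in Bernoulli trials with success probability $e^{-z/N}$.

The exponential and volatility models are gamma families of shapes $1$ and $1/2$. The uniform model is the limit of this scale at shape $0$.

**Lemma 1 (Gamma limit).** *For every design, $\pi_U\le\pi^*$.*

**Proof.** Let $Y_t=-G_t$, where $G_t$ is gamma with shape $s$ and scale $1$. Let $\bar G_I$ be the average over $I$. Then
$$L_I^+=N_I\big(\bar G_I-s+s\log s-s\log\bar G_I\big)\mathbf 1\{\bar G_I<s\}.$$
As $s\to0$, we have $\mathbf P\{-s\log G_t>x\}\to e^{-x}$ for $x>0$. Since $\bar G_I$ lies between $\max_IG_t/N_I$ and $\max_IG_t$, the variables $L_I^+$ converge jointly in law to $N_I\min_IE_t$. The rejection region is open, and the assertion follows. □

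### 1.3. Cells

We round boxes to a grid whose mesh depends on the critical value. Similar approximating sets are common in the scan literature (Arias-Castro et al., 2005; Walther, 2010).

The *level* of a box $I$ of the design is $m=\lfloor z_I\rfloor$. For each side $(a,b]$ of $I$ put
$$j=\lfloor\log_2(b-a)\rfloor,\qquad w=2^j/(8dm),$$
and record the triple $(j,\lfloor a/w\rfloor,\lfloor b/w\rfloor)$. Boxes with the same level and the same $d$ triples form a *cell*. Summing over the nonempty cells, define
$$\Sigma_\beta=\sum_{\text{cells}}m^{-\beta}e^{-m},\qquad\beta\in\{0,\tfrac12\}.$$

The *core* $I^-$ of a collection of boxes is their intersection. Its *hull* $I^+$ is the smallest box containing them all. In a cell, corresponding sides of core and hull differ in length by less than $2w$. Hence
$$N_{I^-}\ge\Big(1-\frac1{4m}\Big)N_{I^+}.\tag{3}$$

For two cells with levels $m\le m'$ and hulls $I^+,J^+$, put
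$$\rho=\frac{N_{I^+\cap J^+}}{\sqrt{N_{I^+}N_{J^+}}},\qquad D=(m'-m)+(1-\rho)m.$$
Note that $1-\rho\le D/m'$. The two cells are called *far* if $\rho\le1/(40m'^2)$, and *near* otherwise.

## 2. Local bounds

### 2.1. Reduction to the core

In this section all boxes lie between two fixed boxes, $I^-\subset I\subset I^+$, and $c>0$ is a number with $z_I\ge cN_I$ for all $I$. Put
$$n=N_{I^-},\qquad k_I=N_I-n,\qquad k=N_{I^+}-n.$$

Fix a family and $\theta^*$, and let $A_I=\{L_I^+>z_I\}$. Discard the boxes with $\mathbf P(A_I)=0$. If any box remains, there is $\theta_c>\theta^*$ with $\mathcal K(\theta_c,\theta^*)=c$. Let $\mathbf Q$ be the law of i.i.d. observations from $P_{\theta_c}$, and set
$$X_t=\big(\upsilon(\theta_c)-\upsilon(\theta^*)\big)(Y_t-\theta_c),\qquad S=\sum_{t\in I^-}X_t,\qquad T_I=\sum_{t\in I\setminus I^-}X_t.$$
By (1), the likelihood ratio of one observation is $e^{X_t+c}$. Moreover, $A_I=\{S+T_I>s_I\}$ for some $s_I\ge0$.

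Let $H(s)=\mathbf P\{S>s\}$. Conditioning on the observations outside the core gives
$$\mathbf P\Big(\bigcup_IA_I\Big)=\mathbf E\max_IH(s_I-T_I).\tag{4}$$
Let $\omega(x)=\sup_s\mathbf Q\{s\le S\le s+x\}$. Since $H(s)=e^{-cn}\mathbf E_{\mathbf Q}[e^{-S};S>s]$, we have
$$H(s)\le e^{-cn-s}\min\{1,2\omega(1)\},\qquad 0\le H(s)-H(s+x)\le e^{-cn-s}\omega(x).\tag{5}$$
For the first inequality, split $(s,\infty)$ into unit intervals.

Next, let $F_I\subset F_{I^+}$ be events, with $F_I$ in the $\sigma$-field $\mathcal F_I$ generated by the observations in $I\setminus I^-$. Then
$$\mathbf E\max_Ie^{T_I}\mathbf 1_{F_I}\le16^de^{ck}\,\mathbf Q(F_{I^+}).\tag{6}$$
Indeed, Jensen's inequality gives $\mathbf Ee^{(X_t+c)/2}=\mathbf E_{\mathbf Q}e^{-(X_t+c)/2}\ge e^{-c/2}$. So the variable $Z=e^{(T_{I^+}+ck)/2}\mathbf 1_{F_{I^+}}$ satisfies
$$\mathbf E(Z\mid\mathcal F_I)\ge e^{-ck/2}e^{T_I/2}\mathbf 1_{F_I},\qquad\mathbf EZ^2=\mathbf Q(F_{I^+}).$$
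Now (6) follows from Lemma 3.

Combining (4), (5) and (6), we obtain
$$\mathbf P\Big(\bigcup_IA_I\Big)\le16^de^{-cn+ck}\min\{1,2\omega(1)\}.\tag{7}$$

**Lemma 2 (One cell).** *For a cell of level $m$, any regular family and any $y\ge1$,*
$$\mathbf P\Big\{\max_{I\in\mathrm{cell}}L_I^+>y\Big\}\le16^d\exp\Big(-y+\frac y{2m}\Big).$$
*In the Gaussian model the right side may be multiplied by $y^{-1/2}$.*

**Proof.** Apply (7) with all critical values equal to $y$ and $c=y/N_{I^+}$, and use (3). In the Gaussian model $S$ has variance $2cn\ge3y/2$. Hence $2\omega(1)\le(\pi cn)^{-1/2}\le y^{-1/2}$. □

### 2.2. Local comparison with the uniform model

**Theorem 1 (Local comparison).** *Let $R\ge1$ and $M\ge(8R)^4$. Suppose that $N_{I^-}\ge(1-R/M)N_{I^+}$, and that every box of the design satisfies $I^-\subset I\subset I^+$ and $M\le z_I\le M+R$. Then*
$$\pi^*\le\pi_U+Ce^{3R}M^{-1/4}e^{-M}.$$

**Proof.** Use the notation of Section 2.1 with $c=M/N_{I^+}$. Then $ck\le R$ and $cn\ge M-R\ge M/2$. If $k=0$, the assertion is (2). So assume $k\ge1$, which implies $c\le R$.

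*Step 1. The dichotomy.* Let $X,X'$ be independent copies of $X_t$, and put
$$\varphi(h)=\mathbf E_{\mathbf Q}\min\{1,(X-X')^2/h^2\}.$$
For $h=0$ the expression $\min\{1,x^2/h^2\}$ is read as $\mathbf 1\{x\ne0\}$. The function $\varphi$ is continuous and nonincreasing on $[0,\infty)$.

If $n\varphi(1)\ge\sqrt M$, Lemma 4 gives $\omega(1)\le CM^{-1/4}$, and (7) proves the assertion.

Otherwise let $h\in[0,1)$ be the smallest number with $n\varphi(h)\le\sqrt M$. Equality holds if $h>0$. By Lemma 4,
$$\text{either }h=0\quad\text{or}\quad\omega(h)\le CM^{-1/4}.\tag{8}$$
Put $\eta=\sqrt M/n$. Then
$$\eta\le2c/\sqrt M,\qquad\eta\le k\eta\le2R/\sqrt M\le1/32.$$
There is a point $x_0$ with $\mathbf E_{\mathbf Q}\min\{1,(X-x_0)^2/h^2\}\le\eta$. For the band $B=[x_0-h,x_0+h]$ this gives
$$\mathbf Q\{X\notin B\}\le\eta,\qquad\mathbf E_{\mathbf Q}[(X-x_0)^2;X\in B]\le h^2\eta.\tag{9}$$

*Step 2. The probability of the band under $\mathbf P$.* Write $\mathbf P\{X\in B\}=e^{-\gamma}$. We claim that
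$$\gamma\le\bar\gamma:=c\,(1+8M^{-1/4})\le2c.\tag{10}$$
We may assume $\gamma\ge c$. Let $\eta'=\mathbf Q\{X\notin B\}$, which is then positive. The divergence decreases under grouping, and $1-e^{-\gamma}\le\gamma$. Therefore
$$c\ge(1-\eta')\log\frac{1-\eta'}{e^{-\gamma}}+\eta'\log\frac{\eta'}\gamma\ge(1-\eta')\gamma-\eta'\Big(1+\log\frac\gamma{\eta'}\Big)\ge(1-\eta)\gamma-2\sqrt{\eta\gamma}.$$
The last step uses $1+\log x\le2\sqrt x$. Since $\eta\le M^{-1/4}$ and $\eta\le2\gamma/\sqrt M$, we get $c\ge\gamma(1-4M^{-1/4})$. This implies (10).

*Step 3. Observations outside the band act as deletions.* Let $G_I$ be the event that $X_t\in B$ for all $t\in I\setminus I^-$. By (5), (6) and (9),
$$\mathbf E\max_IH(s_I-T_I)\mathbf 1_{G_I^c}\le16^de^{2R-M}k\eta\le Ce^{3R}M^{-1/2}e^{-M}.\tag{11}$$

*Step 4. Observations inside the band act as constants.* Let $X_t^\circ$, $t\in I^+\setminus I^-$, be i.i.d. with the law of $X$ under $\mathbf P$ given $X\in B$. Take them independent of the indicators $\mathbf 1\{X_t\in B\}$, with $X_t=X_t^\circ$ whenever $X_t\in B$. Define $T_I^\circ$ from them in the same way as $T_I$. Put
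$$\mu=\mathbf EX_t^\circ,\qquad H_I=H(s_I-\mu k_I),\qquad\varepsilon=\mathbf E\max_I\big|H(s_I-T_I^\circ)-H_I\big|.$$
We claim that
$$\varepsilon\le Ce^{3R}M^{-1/4}e^{-M}.\tag{12}$$

If $h=0$, then $\varepsilon=0$. Let $h>0$. The conditional law on $B$ under $\mathbf P$ has density at most $e^{2h}\le e^2$ with respect to the conditional law under $\mathbf Q$. So (9) gives
$$k\operatorname{Var}X_t^\circ\le2e^2h^2k\eta\le h^2.$$
Since $|X_t^\circ-\mu|\le2h$, it follows that $\mathbf E\exp\{\pm2(T^\circ_{I^+}-\mu k)/h\}\le C$. Let $V=\max_I|T_I^\circ-\mu k_I|$. The conditional Jensen inequality and Lemma 3, applied to $\exp\{\pm(T^\circ_{I^+}-\mu k)/h\}$, yield $\mathbf Ee^{2V/h}\le C$.

Further, $e^\mu\le\mathbf E(e^X\mid X\in B)\le e^\gamma$, so $\mu k_I\le2R$ by (10). Also $\omega(V)\le(1+V/h)\omega(h)$. The second inequality in (5) now gives
$$\big|H(s_I-T_I^\circ)-H_I\big|\le e^{-cn+2R+V}\omega(V)\le e^{3R-M}e^{2V/h}\omega(h).$$
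Together with (8), this proves (12).

By (2),
$$e^{-z_I}\ge\mathbf P(A_I\cap G_I)=e^{-\gamma k_I}\,\mathbf EH(s_I-T_I^\circ)\ge e^{-\gamma k_I}(H_I-\varepsilon).$$
The indicators $\mathbf 1\{X_t\in B\}$ have the same joint law as $\mathbf 1\{E_t>\gamma\}$. Hence
$$\mathbf E\max_IH(s_I-T_I)\mathbf 1_{G_I}\le\Psi(\gamma)+2\varepsilon,\qquad\Psi(\gamma):=\mathbf E\max_Ie^{-z_I+\gamma k_I}\mathbf 1\Big\{\min_{I\setminus I^-}E_t>\gamma\Big\}.\tag{13}$$

*Step 5. Comparison with the uniform model.* By the lack of memory of the $E_t$, each term under the maximum is a martingale in $\gamma$, for the filtration generated by the variables $\min(E_t,\gamma)$. So $\Psi$ is nondecreasing, and $\Psi(\gamma)\le\Psi(\bar\gamma)$.

We have $c\le z_I/N_I\le c(M+R)/(M-R)\le\bar\gamma$. The uniform model therefore rejects on $I$ as soon as $\min_{I\setminus I^-}E_t>\bar\gamma$ and $\min_{I^-}E_t>z_I/N_I$. Integrating over the core gives
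$$\pi_U\ge\mathbf E\max_Ie^{-nz_I/N_I}\mathbf 1\Big\{\min_{I\setminus I^-}E_t>\bar\gamma\Big\}\ge e^{-(\bar\gamma-c)k}\Psi(\bar\gamma),$$
because $nz_I/N_I\le z_I-ck_I$.

Here $(\bar\gamma-c)k\le8RM^{-1/4}\le1$, and $\pi_U\le\mathbf P\{\min_{I^-}E_t>c\}\le e^{R-M}$. Thus
$$\Psi(\gamma)\le\pi_U+16RM^{-1/4}e^{R-M}.$$
Combining this with (4), (11), (12) and (13) completes the proof. □

## 3. Critical values for arbitrary designs

### 3.1. Order of the worst case

For $\beta\in\{0,\frac12\}$, write $z+\beta\log z$ for the critical values $z_I+\beta\log z_I$. Cells and the sums $\Sigma_\beta$ always refer to the original values $z$.

**Theorem 2 (Order of the level).** *For every design and $\beta\in\{0,\frac12\}$,*
$$\pi^*(z+\beta\log z)\asymp\pi_U(z+\beta\log z)\asymp\min\{1,\Sigma_\beta\},\qquad\pi_G(z)\asymp\min\{1,\Sigma_{1/2}\}.$$
*Moreover, $\Sigma_0\le C\pi_U(z)$ if $\pi_U(z)\le1/2$, and $\Sigma_{1/2}\le C\pi_G(z)$ if $\pi_G(z)\le1/2$.*

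**Proof.** The upper bounds follow by summing Lemma 2 over the cells. Take $y=m+\beta\log m$ for $\pi^*$ and $y=m$ for $\pi_G$. In view of Lemma 1, it remains to bound $\pi_U$ and $\pi_G$ from below.

Choose one box $I$ in each cell. Let $A_I$ be its rejection event, either in the uniform model with values $z+\beta\log z$ or in the Gaussian model with values $z$. Put $\sigma=\sum\mathbf P(A_I)$. In the two cases $\sigma\asymp\Sigma_\beta$ and $\sigma\asymp\Sigma_{1/2}$, respectively.

Take two chosen boxes with $z_I\le z_J$, and let $\varrho=N_{I\cap J}/\sqrt{N_IN_J}$. By (3), $\varrho\le\rho\,(1+1/(3m))$. In particular, far cells have $\varrho\le1/30$ and $\varrho z_J\le1/15$. We claim that in both models
$$\mathbf P(A_J\mid A_I)\le\exp\big(-\max\{z_J-z_I,\ (1-\varrho)z_I/2\}\big)\le2e^{-D/3},\tag{14}$$
$$\mathbf P(A_I\cap A_J)\le\tfrac32\,\mathbf P(A_I)\mathbf P(A_J)\quad\text{if the cells are far.}\tag{15}$$
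The second inequality in (14) follows from $z_J-z_I\ge m'-m-1$ and $(1-\varrho)z_I\ge(1-\rho)m-1/3$.

In the uniform model put $\tilde z=z+\beta\log z$. Then
$$\log\frac{\mathbf P(A_I\cap A_J)}{\mathbf P(A_I)\mathbf P(A_J)}=N_{I\cap J}\min\Big\{\frac{\tilde z_I}{N_I},\frac{\tilde z_J}{N_J}\Big\}\le\min\{\tilde z_I,\varrho\tilde z_J\}.$$
This gives both claims.

In the Gaussian model $A_I=\{\xi_I>x_I\}$, where $x_I=\sqrt{2z_I}$ and $\xi_I,\xi_J$ are standard normal with correlation $\varrho$. Let $\bar\Phi$ be the normal tail function. Considering $\xi_J$ and $\xi_I+\xi_J$, we get
$$\mathbf P(A_I\cap A_J)\le\min\big\{\bar\Phi(x_J),\ \bar\Phi\big(x_I\sqrt{2/(1+\varrho)}\big)\big\}.$$
This implies (14), because $e^{x^2/2}\bar\Phi(x)$ is decreasing.

For (15), use $x^2-2\varrho xy+y^2\ge(1-\varrho)(x^2+y^2)$ in the joint density, and then the fact that $xe^{x^2/2}\bar\Phi(x)$ is increasing:
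$$\mathbf P(A_I\cap A_J)\le\frac{1+\varrho}{\sqrt{1-\varrho^2}}\,\bar\Phi\Big(\frac{x_I}{\sqrt{1+\varrho}}\Big)\bar\Phi\Big(\frac{x_J}{\sqrt{1+\varrho}}\Big)\le\frac{(1+\varrho)^2e^{2\varrho z_J}}{\sqrt{1-\varrho^2}}\,\mathbf P(A_I)\mathbf P(A_J).$$
For far cells the last factor is below $3/2$.

By (14), (15) and Lemma 6, the second moment of $\sum\mathbf 1_{A_I}$ is at most $C\sigma+\frac32\sigma^2$. The Cauchy–Schwarz inequality gives
$$\mathbf P\Big(\bigcup A_I\Big)\ge\frac{\sigma}{C+3\sigma/2}.$$
This proves the lower bounds. If the left side is at most $\alpha\le1/2$, it also gives $\sigma\le4C\alpha$. □

**Corollary 1 (Correction of Gaussian critical values).** *There is a constant $C_0=C_0(d)$ such that, for every design with $\pi_G(z)\le1/2$, every regular family and every $\theta^*$,*
$$\mathbf P\big\{L_I(\theta^*)>z_I+\tfrac12\log z_I+C_0\text{ for some }I\big\}\le\pi_G(z).$$
*Conversely, $\pi^*(z+\frac12\log z)\ge\pi_G(z)/C$ for every design.*

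**Proof.** Apply Lemma 2 to both tails with $y=m+\frac12\log m+C_0$. The probability is at most $2\cdot16^de^{1-C_0/2}\Sigma_{1/2}$. Both assertions now follow from Theorem 2. □

### 3.2. The asymptotically least favourable model

**Theorem 3 (Main result).** *Let a design in $\mathbb Z^d$ satisfy $\pi_U\le1/2$, and let $z_0=\min_Iz_I\ge1$. Then*
$$\pi_U\le\pi^*\le\Big(1+\frac C{\log(1+z_0)}\Big)\pi_U,$$
*where $C$ depends only on $d$.*

**Proof.** The lower bound is Lemma 1. By Theorem 2 we may assume that $z_0$ exceeds a large constant, and we have $\Sigma_0\le C\pi_U\le C$. Put
$$R=\tfrac1{32}\log z_0,\qquad r=R/(4d)\ge1.$$

*Step 1. Clusters.* We group the cells into clusters by three successive cuts. Each cut uses grids with independent uniform random shifts.

1. The levels $m$ are cut into intervals $[M,M+r)$.
2. On each axis, the binary logarithm of the side length of the hull is cut into unit intervals. So this length lies in a range $[\Lambda,2\Lambda)$.
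3. Within each resulting class and on each axis, the positions of both endpoints of the hull are cut into intervals of length $r\Lambda/M$.

The endpoints of a box differ from those of the hull of its cell by at most $w\le r\Lambda/M$. So corresponding sides of the core and hull of a cluster differ in length by at most $4r\Lambda/M$. Their volumes have ratio at least $1-R/M$. The critical values in the cluster lie in $[M,M+R]$, and $M\ge z_0/2\ge(8R)^4$. Thus Theorem 1 applies to every cluster.

Two cells are separated with probability at most $CD/r$. To see this, we may assume $D\le r$, so that $\rho\ge1/2$. The first cut separates them with probability at most $D/r$. By (19) in the Appendix, the second cut does so on a given axis with probability at most $2\log_2(1/\rho)\le4D/m'\le4D/r$. If they survive both cuts, (19) shows that corresponding endpoints differ by at most $2\Lambda(1-\rho^2)\le4D\Lambda/M$. Each endpoint cut then separates them with probability at most $4D/r$.

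*Step 2. Covariances in the uniform model.* Let $U,U'$ be the events that the uniform model rejects somewhere in a given cell, for two cells of levels $m\le m'$. By (3), $\mathbf P(U)\le e^{1/4-m}$. Also by (3), all boxes in the first cell satisfy $z_I/N_I\le\bar c:=(m+2)/N_{I^+}$. Define $\bar c'$ likewise, and let $O$ be the intersection of the two hulls.

Let $\tilde U\supset U$ be the event obtained from $U$ by setting $E_t=\infty$ on $O$. It is independent of $U'$, and $U\supset\tilde U\cap\{\min_OE_t>\bar c\}$. The roles of the cells can be exchanged, so
$$\mathbf P(U\cap U')\le\mathbf P(U)\mathbf P(U')e^{N_O\min(\bar c,\bar c')}\le\mathbf P(U)\mathbf P(U')e^{\min\{m+2,\ \rho(m'+2)\}}.$$
Since $m'-\min\{m,\rho m'\}\ge D/2$, the covariance of $\mathbf 1_U$ and $\mathbf 1_{U'}$ is at most $Ce^{-m-D/2}$. For far cells it is also at most $Ce^{-m-m'}/z_0$.

Let $\Gamma$ be the sum of these covariances over the pairs of cells in different clusters. By Step 1 and Lemma 6, its mean over the shifts is at most $C\Sigma_0/r+C\Sigma_0^2/z_0$. We can therefore fix shifts for which
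$$\Gamma\le C\pi_U/\log z_0.$$

*Step 3. Assembly.* Fix a family and $\theta^*$. Let $p_i$ be its rejection probability in the $i$-th cluster, and let $u_i$ be that of the uniform model. Each cluster contains a cell of level at most $M+R$. So Theorem 1 gives
$$\sum_i(p_i-u_i)_+\le Ce^{4R}z_0^{-1/4}\Sigma_0\le Cz_0^{-1/8}\pi_U.$$
The rejection events are increasing in the $Y_t$ for the family, and in the $E_t$ for the uniform model. The two inequalities of Lemma 5 yield
$$\mathbf P\{L_I^+>z_I\text{ for some }I\}\le1-\prod_i(1-p_i)\le1-\prod_i(1-u_i)+\sum_i(p_i-u_i)_+\le\pi_U+\Gamma+Cz_0^{-1/8}\pi_U.$$
The right side does not depend on the family or on $\theta^*$. □

The constant must depend on $d$. Take the boxes $\{0,e_i\}$, $i\le d$, where $e_i$ are the unit vectors, with a common value $z$. Then $\pi_U\le e^{-z/2}$, while $\pi_G\to1$ as $d\to\infty$.

## 4. Local model selection

Let $d=1$, and let $I_1\subset\dots\subset I_K$ be windows of lengths $N_1<\dots<N_K$ with estimates $\tilde\theta_k$. The local model selection rule (Lepski, 1990; Elagin, 2008, Section 2.2) accepts the $k$-th window if
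$$N_l\mathcal K(\tilde\theta_l,\tilde\theta_k)\le z_l\quad\text{for all }l<k.$$
It stops at the first rejection and returns the last accepted estimate. We put $\mathcal K(y,y)=0$ also for $y\in\partial\Theta$.

Under homogeneity, any rejection is a *false alarm*. Let $\pi^*_{\rm LMS}$ be the supremum of its probability over all regular families and all $\theta^*$. We calibrate by this probability rather than by a moment of the loss. In the full Poisson model the rule stops at $\tilde\theta_1=0$ with positive probability, and the loss in the usual propagation condition is then infinite.

**Theorem 4 (Universal propagation).** *For all nested windows and all $z_l\ge1$,*
$$\pi^*_{\rm LMS}\le6\sum_{l<K}\big(1+\log(1+z_l)\big)e^{-z_l}.\tag{16}$$
*If $N_{k-1}/N_k\le\mathfrak u<1$ for all $k$, there is $c_{\mathfrak u}>0$, depending only on $\mathfrak u$, such that*
$$\pi^*_{\rm LMS}\ge c_{\mathfrak u}\min\Big\{1,\sum_{l<K}e^{-z_l}\Big\}.\tag{17}$$

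**Proof.** Number the observations in the order in which they enter the windows, and let $\bar Y_n$ be the average of the first $n$. Fix $N=N_l$ and $z=z_l$. By symmetry, (16) follows if the event
$$A=\{\bar Y_n<\bar Y_N\text{ and }N\mathcal K(\bar Y_N,\bar Y_n)>z\text{ for some }n>N\}$$
has probability at most $3(1+\log(1+z))e^{-z}$.

Condition on $\bar Y_N=a$. Put $F=L^+_{I_l}$ and suppose that $F<z$. If $A$ is possible, there is a unique $\theta<a$ in $\Theta$ with $N\mathcal K(a,\theta)=z$. It satisfies $\theta<\theta^*$. Set
$$\lambda=\upsilon(\theta^*)-\upsilon(\theta),\qquad c=\mathcal K(\theta,\theta^*),\qquad b=\lambda N(a-\theta),\qquad Z_j=\lambda\sum_{i=1}^j(\theta-Y_{N+i}).$$
Then $A=\{\tau<\infty\}$, where $\tau=\min\{j:Z_j>b\}$.

Let $\mathbf Q$ make the observations after time $N$ i.i.d. from $P_\theta$. By (1), the likelihood ratio of the first $j$ of them is $e^{Z_j+jc}$. Hence
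$$\mathbf P(A\mid\bar Y_N=a)\le e^{-b}\,\mathbf E_{\mathbf Q}e^{-c\tau}.$$
Under $\mathbf Q$ the walk $Z_j$ is centred, and $\mathbf E_{\mathbf Q}e^{-Z_j-jc}=1$. Since $x_-\le e^{-x}$,
$$\mathbf E_{\mathbf Q}(Z_j)_+=\mathbf E_{\mathbf Q}(Z_j)_-\le jc+\mathbf E_{\mathbf Q}(Z_j+jc)_-\le jc+1.$$
Doob's inequality gives $\mathbf Q\{c\tau\le x\}\le(1+x)/b$. Integrating against $e^{-x}dx$, we get $\mathbf E_{\mathbf Q}e^{-c\tau}\le\min\{1,2/b\}$. Therefore
$$\mathbf P(A\mid\bar Y_N=a)\le f(b),\qquad f(b)=\frac{3e^{-b}}{1+b}.$$

By (1), $b=z-N\mathcal K(a,\theta^*)+Nc$. If $a>\theta^*$, this is at least $z-F$. If $a\le\theta^*$, then $c\ge\mathcal K(a,\theta^*)$, and so $b\ge z=z-F$. Extend $f$ by the value $3$ to negative arguments. It is nonincreasing, and the conditional probability of $A$ is at most $f(z-F)$ in all cases, including $F\ge z$.

By (2), $F$ is stochastically smaller than a standard exponential variable. Hence
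$$\mathbf P(A)\le\int_0^\infty f(z-x)e^{-x}\,dx=3\big(1+\log(1+z)\big)e^{-z}.$$

For (17), use the gamma families of Lemma 1. The ratio $\bar G_{I_l}/\bar G_{I_K}$ is at most $N_K/N_l$. So, as the shape tends to zero, the statistics $N_l\mathcal K(\tilde\theta_l,\tilde\theta_K)$ converge jointly in law to $N_l(\min_{I_l}E_t-\min_{I_K}E_t)$.

With probability at least $1-\mathfrak u$, the minimum over $I_K$ is attained outside $I_{K-1}$. Given this, the excesses over that minimum on $I_{K-1}$ are i.i.d. standard exponential. Thus $\pi^*_{\rm LMS}\ge(1-\mathfrak u)\pi_U$, where $\pi_U$ refers to the design $I_1,\dots,I_{K-1}$. Each of its cells contains at most $1+1/\log_2(1/\mathfrak u)$ windows. Theorem 2 now gives (17). □

In particular, when $K/\alpha$ is large, the common value
$$z=\log(K/\alpha)+\log\log\log(K/\alpha)+C$$
guarantees level $\alpha$ in every regular family. For geometrically growing windows, $K\ge2$ and $\alpha<c_{\mathfrak u}$, any common value with this property is at least $\log(c_{\mathfrak u}(K-1)/\alpha)$.

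## 5. Applications

### 5.1. Scanning all scales

Consider all boxes in $\{1,\dots,n\}^d$, including single points, and put $\ell_I=\log(en^d/N_I)$.

**Corollary 2 (Critical scale penalty).** *Let $z_I=\ell_I+\nu\log\ell_I+x$ with $\nu\ge0$ and $x\ge1$. Then $\sup_n\pi^*\to0$ as $x\to\infty$ if and only if $\nu>3d$. For $\pi_G$ the same holds if and only if $\nu>3d-\frac12$. Moreover, for every regular family, every $\theta^*$, every $n$ and every $x\ge1$,*
$$\mathbf P\Big\{\max_I\big(\sqrt{2L_I(\theta^*)}-\sqrt{2\ell_I}\big)>x\Big\}\le Ce^{-x^2/2}.\tag{18}$$

For $d=1$ the Gaussian threshold $5/2$ is the classical one of Chung, Erdős and Sirao (1959). The universal threshold is $3$.

**Proof.** Constants may here depend on $\nu$. Fix a dyadic shape $(j_1,\dots,j_d)$ and put $\ell=\log(en^d2^{-j_1-\dots-j_d})$. Boxes of this shape have boundedly many levels $m$. These satisfy $m\asymp\ell+x$ and $e^{-m}\asymp\ell^{-\nu}e^{-\ell-x}$.

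Counting grid positions shows that these boxes form at most $Ce^\ell m^{2d}$ cells. They form at least $e^\ell m^{2d}/C$ cells if $8dm\le2^{j_i}\le n/4$ on every axis.

At most $Ci^{d-1}$ shapes have $\ell\in[i,i+1)$. For fixed large $i$ and $n\to\infty$, at least $i^{d-1}/C$ of them satisfy the side condition. Hence $\sup_n\Sigma_\beta$ is finite exactly when $\sum_ii^{3d-1-\beta-\nu}$ converges. In that case it is at most $Cx^{2d}e^{-x}$. Theorem 2 gives the first two assertions.

For (18), note that
$$\tfrac12\big(\sqrt{2\ell_I}+x\big)^2\ge\ell_I+(3d+1)\log\ell_I+\tfrac12x^2+\tfrac12x-C.$$
For large $x$, apply the bound just obtained with $\nu=3d+1$ to both tails. For bounded $x$, enlarge $C$. □

### 5.2. Time series with a predictable parameter

Let $d=1$ and $Y_t\mid\mathcal F_{t-1}\sim P_{\theta_t}$, where $\theta_t$ is a predictable process, as in Elagin (2008).

**Corollary 3.** *For every design and every fixed $\theta^*\in\Theta$,*
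$$\mathbf P\big\{\text{some }I\text{ has }\max_{t\in I}\theta_t\le\theta^*\text{ and }L_I^+>z_I\big\}\le\pi^*(z).$$

**Proof.** Let $F_\theta$ be the distribution function of $P_\theta$. The randomized conditional probability transform gives i.i.d. uniform variables $V_t$ with $Y_t=F_{\theta_t}^{-1}(V_t)$. The variables $Y_t^*=F_{\theta^*}^{-1}(V_t)$ are i.i.d. from $P_{\theta^*}$. The family is stochastically increasing, so $Y_t\le Y_t^*$ whenever $\theta_t\le\theta^*$. Finally, $L_I^+$ is nondecreasing in each observation. □

The design may consist of all windows used at all times of a monitoring period. The bound then covers the whole period.

## Conclusion

For one-sided scans over boxes in a fixed dimension and at levels up to $1/2$, the uniform model is asymptotically least favourable among regular one-parameter exponential families. This holds uniformly over designs as the smallest critical value grows. Ignorance of the family costs $\frac12\log z+O(1)$ relative to Gaussian calibration.

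The constants in Theorems 2 and 3 are large and have not been optimized. Theorem 3 therefore identifies the limit but gives no useful numerical guarantee at moderate critical values. We do not know whether $\pi^*=\pi_U$ for every collection of intervals, or whether the logarithm in (16) is necessary. The local change point and stagewise aggregation procedures use different statistics and are not covered.

## Appendix

**Lemma 3 (Cairoli, 1970).** *Let $Z$ be a square integrable function of independent variables indexed by $I^+\setminus I^-$. Let $\mathcal F_I$ be generated by those in $I\setminus I^-$. Then, with the maximum over boxes $I^-\subset I\subset I^+$,*
$$\mathbf E\max_I|\mathbf E(Z\mid\mathcal F_I)|^2\le16^d\,\mathbf EZ^2.$$

**Proof.** The conditional expectation is a product of $2d$ operators, each of which integrates out the variables beyond one face of $I$. As that face moves, the operator runs through the conditional expectations of a one-parameter filtration. Apply Doob's $L^2$ inequality $2d$ times. □

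**Lemma 4 (Kolmogorov–Rogozin inequality in the form of Esseen, 1968; see Petrov, 1995, Chapter 2).** *There is an absolute constant $C$ such that, for i.i.d. real variables $X',X_1,\dots,X_n$ and $h>0$,*
$$\sup_s\mathbf P\{s\le X_1+\dots+X_n\le s+h\}\le C\big(n\,\mathbf E\min\{1,(X_1-X')^2/h^2\}\big)^{-1/2}.$$

The next lemma is a covariance bound of the type of Newman (1980).

**Lemma 5.** *Let finitely many increasing events of independent real variables be divided into groups, and let $V_i$ be the union of the $i$-th group. Let $\Gamma$ be the sum of the covariances of the indicators over the pairs of events in different groups. Then*
$$\mathbf P\Big(\bigcup_iV_i\Big)\le1-\prod_i\big(1-\mathbf P(V_i)\big)\le\mathbf P\Big(\bigcup_iV_i\Big)+\Gamma.$$

**Proof.** Bounded increasing functions of independent variables have nonnegative covariance (Harris, 1960; Esary et al., 1967). For $V=\bigcup_{i>1}V_i$ this gives
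$$\mathbf P(V_1^c\cap V^c)-\mathbf P(V_1^c)\mathbf P(V^c)=\operatorname{Cov}(\mathbf 1_{V_1},\mathbf 1_V)\ge0.$$
The sum of the indicators of increasing events, minus the indicator of their union, is again increasing. So the covariance does not decrease when both unions are replaced by the corresponding sums. Induction on the number of groups completes the proof. □

**Lemma 6 (Counting near cells).** *For a fixed cell of level $m$, the sum of $(1+D)e^{-D/3}$ over all near cells of level $m'\ge m$ is at most $C$.*

**Proof.** The quantity $\rho$ is a product of the analogous quantities for the $d$ axes, so each of these is at least $\rho$. Suppose that on one axis the hulls have side lengths $s,s'$ and overlap $o$. Then $\rho^2\le o^2/(ss')\le o/\max(s,s')$. Consequently, for $\rho>0$,
$$\frac{\min(s,s')}{\max(s,s')}\ge\rho^2,\qquad\text{corresponding endpoints differ by at most }(1-\rho^2)\max(s,s').\tag{19}$$

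We count the near cells with $D\le x$, where $x\ge1$. The level $m'$ takes at most $x+1$ values. If $m'\ge2x$, then $\rho\ge1-D/m'\ge1/2$. Otherwise nearness gives $\rho\ge1/(160x^2)$. In both cases $\rho^{-2}\le Cx^4$.

By (19), the index $j$ takes at most $C\log(2x)$ values on each axis. Given $m'$ and $j$, each endpoint lies within $(2x/m')\,Cx^42^j\le Cx^5w$ of the corresponding endpoint of the fixed hull. So the number of cells is bounded by a polynomial in $x$ that depends only on $d$. The assertion follows. □
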